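# Global Range-only Circumnavigation of a Moving Target at and just below the Critical Turn Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a constant-speed nonholonomic vehicle with a limited turn rate can circumnavigate a slower target. The speed and acceleration of the target obey known positive bounds, and the noise-free range is the only measurement. A certain turn rate $\omega^*$ is known to be necessary for staying on the desired circle. We show that it is also sufficient, equality included: a saturated PD-like law, preceded by a straight leg, makes the range error zero in finite time from every initial state. We then let the limit fall short of $\omega^*$ by a small amount $\delta$ and determine the best worst-case steady-state error. It is of order $\delta^2$ if a tangential target velocity demands the full rate $\omega^*$. Otherwise it equals $(K+o(1))\delta^3$ with an explicit constant $K$. The upper bounds are attained by range-only controllers, while the lower bounds hold for all causal controllers, even those with full state information.

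## I. Introduction

In a circumnavigation task, a vehicle has to travel around a target while holding a prescribed distance from it. The available solutions differ mainly in what the vehicle can measure and in how the target may move.

If the vehicle knows its own position, it can localize the target from ranges. Shames *et al.* [2] do so for a single integrator and bound the error for a slowly drifting target. With full state information, keeping a fixed distance has also been treated as a pursuit game for a differential-drive robot [3].

If no position is available and the target is stationary, one may use the geometric law of [4], the range-based law of [5], or the barrier design of [6]. These results do not cover a maneuvering target.

For a moving target, Dong, You, Xie and Hu [1] propose a PD-like controller with a sliding mode filter for the range rate. Their main result [1, Propositions 2 and 3] bounds the steady-state error by a quantity inversely proportional to the gains. It needs a large initial distance, and its gain conditions force the target to be less than half as fast as the vehicle. Under a turn-rate limit $\bar\omega$, their estimate is $O(1/\bar\omega)$.

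The strongest earlier result known to us is that of Matveev *et al.* [8], which extends the sliding mode approach of [7]. They identify a turn rate $\omega^*$ that is necessary for remaining on the circle [8, Proposition 5.1]. They also prove asymptotic convergence if the limit strictly exceeds $\omega^*$, the range rate is measured, and the vehicle starts far enough from the target [8, Proposition 5.2 and Section 5.2]. Their proof uses a positive turning margin at every instant, so it does not apply when $\bar\omega\le\omega^*$. In that case one can enlarge the circle until a margin appears, but the resulting error is proportional to $\omega^*-\bar\omega$.

We replace the pointwise margin by an integral one. A target with bounded speed cannot sustain its most demanding maneuver, so it must leave the vehicle a definite amount of unused turning capacity over every short time interval. For a slower target with known positive speed and acceleration bounds, and noise-free ranges, this gives three results.

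- **(a)** If $\bar\omega\ge\omega^*$, a range-only controller achieves exact circumnavigation in finite time from every initial state. If $\bar\omega<\omega^*$, no causal controller can guarantee even asymptotic convergence.
- **(b)** For a small deficit $\delta=\omega^*-\bar\omega>0$, the optimal error is of order $\delta^2$ or $\delta^3$, according to an explicit criterion. In the cubic case we find the exact leading constant.
- **(c)** A continuous version of the feedback attains the same orders, and gives an arbitrarily small error when $\bar\omega\ge\omega^*$.

The number $\omega^*$ is due to [8], and the relay structure of our law comes from [7], [8]. The square-root switching curve is a standard second-order sliding mode device [9]. Straight flight inside the circle appears in [4], and sliding mode estimation of the range rate is used in [1], [4]. Our contribution is the integral estimate, the global analysis without a margin, and the matching lower bounds.

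Section II formulates the problem and states the main theorem. Section III gives the controller, which Sections IV and V analyze with and without the range rate. Section VI proves the lower bounds. An example and concluding remarks follow, and the lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Model and objective

As in [1], the target and the vehicle move in the plane according to

$$\dot{\mathbf p}_o=\mathbf v_o,\qquad \dot{\mathbf v}_o=\mathbf a_o, \tag{1}$$

$$\dot{\mathbf p}=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega,\qquad |\omega|\le\bar\omega . \tag{2}$$

A target motion is *admissible* if $\mathbf a_o$ is measurable, $\|\mathbf v_o\|\le\bar v_o$ and $\|\mathbf a_o\|\le\bar a_o$. Throughout, the constants $0<\bar v_o<v$ and $\bar a_o>0$ and the desired radius $r_d>0$ are fixed and known. We write

$$d=\|\mathbf p-\mathbf p_o\|,\qquad e=d-r_d,\qquad y=\dot d .$$

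Differential relations are understood almost everywhere.

**Definition 1.** A controller assigns to each initial state a nonempty set of closed-loop solutions. Each solution records an admissible target motion, an input satisfying (2), and any internal state. The controller is *causal* if

1. every solution can be stopped at any time and continued against any admissible continuation of the target motion, and
2. a trajectory that agrees with some solution on each bounded interval $[0,T]$ is itself a solution.

This covers nonanticipative strategies with full state information, as well as Filippov solutions [12] of feedback laws. The optimal steady-state error is

$$\epsilon^*(\bar\omega)=\inf_{\text{causal controllers}}\ \sup\ \limsup_{t\to\infty}|e(t)|, \tag{3}$$

where the supremum is over all initial states and all solutions.

### B. The critical turn rate

For $|u|\le\bar v_o$, let $s_0(u)=\sqrt{v^2-u^2}$ and $w(u)=\sqrt{\bar v_o^2-u^2}$. Put $k=\sqrt{v^2-\bar v_o^2}$ and

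$$F(u)=\frac{(s_0(u)+w(u))^2/r_d+\bar a_o}{s_0(u)},\qquad \omega^*=\max_{|u|\le\bar v_o}F(u),\qquad \omega_0=F(0). \tag{4}$$

Here $F(u)$ is the largest turn rate needed on the circle when the radial velocity of the target is $u$. We speak of the *tangential case* if $\omega^*=\omega_0$, and of the *oblique case* if $\omega^*>\omega_0$.

**Lemma 1.** Let $A=\bar a_or_d$. If $A\le 9k^2$, the tangential case holds. If $A>9k^2$, define $z_*>0$, $s_*$ and $w_*$ by

$$z_*^2=\frac{A-3k^2-\sqrt{(A-k^2)(A-9k^2)}}{2},\qquad s_*=\frac{z_*^2+k^2}{2z_*},\qquad w_*=z_*-s_* .$$

Then the oblique case holds if and only if $z_*<v+\bar v_o$ and $(z_*^2+A)/(r_ds_*)>\omega_0$. In that case the maximizers of $F$ are exactly $\pm u_*$, where $u_*=\sqrt{v^2-s_*^2}\in(0,\bar v_o)$. Moreover, $s_0(u_*)=s_*$ and $w(u_*)=w_*>0$.

*Proof.* See Appendix A. ∎

In the oblique case, define

$$\kappa=\frac{2\bar a_ou_*z_*}{r_dw_*},\qquad K=\frac{s_*^3}{3\kappa^2}. \tag{5}$$

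Finally, let $\delta=\max\{\omega^*-\bar\omega,0\}$ and $\Omega=\omega^*-\delta=\min\{\bar\omega,\omega^*\}$.

### C. Main result

**Theorem 1.** Let $0<\bar v_o<v$, $\bar a_o>0$ and $r_d>0$. There are constants $c,C>0$, depending only on these data, such that the following hold.

**(a)** If $\bar\omega\ge\omega^*$, there is a range-only controller under which, for every initial state and every admissible target,

$$d(t)=r_d\qquad\text{for all } t\ge C(1+d(0)).$$

If $\bar\omega<\omega^*$, then $\epsilon^*(\bar\omega)>0$.

**(b)** In the tangential case, $c\delta^2\le\epsilon^*(\omega^*-\delta)\le C\delta^2$ for all sufficiently small $\delta>0$.

**(c)** In the oblique case, $\epsilon^*(\omega^*-\delta)=(K+o(1))\,\delta^3$ as $\delta\downarrow0$.

The upper bounds in (b) and (c) are attained by range-only controllers. The lower bounds hold from each initial state separately.

Below, $c$ and $C$ may change from line to line. They may also depend on the controller parameters $\gamma$ and $T_f$, but never on $\delta$, $\beta$, the initial state or the target motion.

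## III. Controller Design

### A. The controller with explicit range rates

Let $\mu=k^2/(4r_d)$. For a parameter $\gamma>0$, define

$$\chi(e)=\operatorname{sgn}(e)\min\{\sqrt{2\mu|e|},\ \gamma\},\qquad \sigma=y+\chi(e). \tag{6}$$

Fix a waiting time $T_f\ge0$ and a layer width $\beta\ge0$. The controller has two phases.

*Phase I.* Apply $\omega=0$ until the first time $t_1\ge T_f$ at which $e\ge0$ and $y\ge\gamma$.

*Phase II.* For $t\ge t_1$, apply

$$\omega=\begin{cases}\Omega\operatorname{sat}(2\sigma/\beta-1),&\beta>0,\\ \Omega\operatorname{sgn}(\sigma),&\beta=0,\end{cases} \tag{7}$$

where $\operatorname{sat}$ clips its argument to $[-1,1]$.

For $\beta>0$, this is a continuous, saturated PD-like law with a constant bias. For $\beta=0$, solutions are taken in the sense of Filippov. Our analysis uses only the properties

$$|\omega|\le\Omega,\qquad \sigma<0\ \Rightarrow\ \omega=-\Omega,\qquad \sigma>\beta\ \Rightarrow\ \omega=\Omega . \tag{8}$$

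### B. The controller without explicit range rates

The range is not differentiable at $d=0$, and $\ddot d$ is unbounded nearby. We therefore filter the signal $\rho=\sqrt{d^2+r_d^2}$ with the differentiator of [10]:

$$\dot\alpha_1=\alpha_2+\lambda_1|\rho-\alpha_1|^{1/2}\operatorname{sgn}(\rho-\alpha_1),\qquad \dot\alpha_2=\lambda_2\operatorname{sgn}(\rho-\alpha_1). \tag{9}$$

It is initialized at $\alpha_1(0)=\rho(0)$ and $\alpha_2(0)=0$. The *range-only controller* is obtained by replacing $y$ in both phases with $\hat y=\rho\alpha_2/\max\{d,r_d/2\}$.

## IV. Circumnavigation under the Range-based Controller

### A. Range dynamics and the turning slack

For $d>0$, let $\mathbf n=(\mathbf p-\mathbf p_o)/d$, and let $\psi$ be its polar angle. Put $\phi=\theta-\psi$ and $s=v\sin\phi$. Denote by $v_1$ and $v_2$ the components of $\mathbf v_o$ along $\mathbf n$ and along its counterclockwise normal, and let $a_1=\mathbf a_o\cdot\mathbf n$. Differentiation gives

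$$\begin{aligned}
&y=v\cos\phi-v_1,\qquad \dot\psi=\frac{s-v_2}{d},\qquad \dot\phi=\omega-\dot\psi,\\
&\dot v_1=a_1+v_2\dot\psi,\qquad \dot y=\frac{(s-v_2)^2}{d}-s\omega-a_1 .
\end{aligned}\tag{10}$$

Abbreviate $s_0=s_0(v_1)\in[k,v]$ and $w=w(v_1)$, and define

$$P=\omega^*s_0-\bar a_o-\frac{(s_0-v_2)^2}{r_d},\qquad j=\bar a_o+a_1,\qquad D=P+j . \tag{11}$$

We call $D$ the *slack*. It is the radial acceleration that a vehicle on the circle with limit $\omega^*$ has to spare. By (4),

$$P=s_0\big(\omega^*-F(v_1)\big)+\frac{(w+v_2)(2s_0+w-v_2)}{r_d}. \tag{12}$$

Since $|v_2|\le w$, both terms are nonnegative. Hence $P$, $j$ and $D$ are nonnegative. Set

$$\gamma_0=\frac{v-\bar v_o}{2},\qquad L=\frac{2v}{k}\Big(\frac{4v}{r_d}+\omega^*\Big).$$

**Lemma 2.** Suppose that $d\ge r_d/2$ and $|y|\le\gamma_0$.

(i) We have $s\ne0$. The rate $\dot\psi$ has the sign of $s$, and $\gamma_0/(2d)\le|\dot\psi|\le4v/r_d$.

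(ii) If $\omega=-\Omega\operatorname{sgn}(s)$, then

$$\dot y\ge4\mu-L|y|-v\delta . \tag{13}$$

(iii) If $s>0$, then

$$\dot y=s_0\delta-D+s(\Omega-\omega)-\frac{(s-v_2)^2}{r_d\,d}(d-r_d)+R,\qquad |R|\le L|y| . \tag{14}$$

*Proof.* See Appendix B. ∎

Call a time interval *regular* if $s>0$, $|y|\le\gamma_0$ and $d\ge r_d/2$ on it. The slack can vanish at an instant, but the next lemma bounds its integral from below.

**Lemma 3.** Let $J$ be a regular interval of length $h$.

(a) There is $c>0$ such that $\int_JD\,dt\ge ch^3$ whenever $h\le1$.

(b) In the oblique case, for each $\eta\in(0,1)$ there is $h_\eta>0$ such that $\int_JD\,dt\ge(1-\eta)\kappa h^2/2$ whenever $h\le h_\eta$.

The constants do not depend on the target motion or on the input.

*Proof.* See Appendix C. ∎

Let $q=3$ in the tangential case and $q=2$ in the oblique case. Then $m=(q+1)/(q-1)$ equals $2$ and $3$, respectively. By Lemma 3, we can fix $c_0,h_0>0$ such that $\exp(Lh_0)\le2$ and

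$$\int_JD\,dt\ge c_0h^q\quad\text{on every regular interval } J \text{ of length } h\le h_0 . \tag{15}$$

We also need a comparison formula. Suppose that $\dot y\le g+L|y|$. Writing $L|y|=(L\operatorname{sgn}y)\,y$ and applying variation of constants gives

$$y(t)\le\Phi(t,t_a)\,y(t_a)+\int_{t_a}^t\Phi(t,t')\,g(t')\,dt',\qquad |\ln\Phi(t,t')|\le L(t-t'). \tag{16}$$

If instead $\dot y\ge g-L|y|$, then (16) holds with the first inequality reversed.

### B. Global convergence

Let $\omega_1=\bar v_o(v+\bar v_o)/(2vr_d)$.

**Proposition 1.** Suppose that

$$0<\gamma\le\min\Big\{\frac{\gamma_0}{2},\frac{\mu}{4L},\frac{c_0h_0^q}{4}\Big\},\qquad 0\le\beta\le\frac\gamma4,\qquad \delta\le\min\Big\{\omega_1,\frac{\mu}{4v},\frac{\gamma}{16vh_0}\Big\}. \tag{17}$$

Then, for every initial state and every admissible target, each solution under the controller of Section III-A satisfies

$$0\le e(t)\le C\big(\delta^m+\beta^{1+1/q}\big),\qquad \dot\psi(t)\ge\frac{\gamma_0}{2d(t)} \tag{18}$$

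for all $t\ge C(1+d(0))$. In particular, if $\delta=\beta=0$, the vehicle circles counterclockwise with $d\equiv r_d$ from that time on.

*Proof.* By (17), $L\gamma+v\delta\le\mu/2$ and $2v\delta h_0\le\gamma/8$. Hence (13) yields

$$\dot y\ge3\mu\qquad\text{if } d\ge r_d/2,\ |y|\le2\gamma\ \text{ and }\ \omega=-\Omega\operatorname{sgn}(s). \tag{19}$$

**Step 1: Phase I ends.** During straight flight, $d(t)\ge2\gamma_0t-d(0)$. Between $T_f$ and the switch, $\max\{d,r_d\}$ grows at a rate of at most $\gamma\le\gamma_0$. Thus $d(t)\le r_d+d(0)+2vT_f+\gamma_0t$ on that interval. Comparing the two bounds gives $t_1\le C(1+d(0))$.

**Step 2: the vehicle acquires the counterclockwise orientation.** At $t_1$ we have $e\ge0$ and $y>\beta$. As long as $y>\beta$, the error increases and $\sigma>\beta$, so $\omega=\Omega$. Since $\omega^*\ge\omega_0>(v+\bar v_o)/r_d+2\omega_1$, it follows that

$$\dot\phi\ge\Omega-(v+\bar v_o)/r_d\ge\omega_1 .$$

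But $y<0$ when $\phi=\pi$ modulo $2\pi$. Hence $y$ first equals $\beta$ at some $t_2\in(t_1,t_1+2\pi/\omega_1]$, and $e(t_2)>0$.

By Lemma 2(i), $s(t_2)\neq0$. If $s(t_2)<0$, then (19) makes $y$ increasing just before $t_2$. This contradicts $y>\beta=y(t_2)$ there. Thus $s(t_2)>0$.

**Step 3: $s>0$, $e\ge0$ and $|y|\le\gamma$ for all $t\ge t_2$.** Work on the maximal interval $[t_2,t^\dagger)$ on which $|y|<2\gamma$ and $d>r_d/2$. There $s>0$, by continuity and Lemma 2(i).

If $y<-\gamma$, then $\sigma<0$ and $\dot y>0$ by (19). Therefore $y\ge-\gamma$.

Next, let $B=e-\min\{y,0\}^2/(2\mu)$, so that $B(t_2)>0$. If $y\ge0$, then $\dot B=y\ge0$. If $y<0$ and $B<0$, then $\chi(e)<|y|$ and thus $\sigma<0$. In this case (19) gives $\dot B=y(1-\dot y/\mu)>0$. So $B$ is nondecreasing wherever it is negative, and consequently $e\ge B\ge0$.

Call a connected component of $\{t\in(t_2,t^\dagger):\sigma(t)>\beta\}$ an *arc*. At the left endpoint $t_a$ of an arc, either $t_a=t_2$ or $\sigma(t_a)=\beta$. In both cases $y(t_a)\le\beta$. On an arc, $\omega=\Omega$ and $e\ge0$, so (14) gives

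$$\dot y\le s_0\delta-D+L|y| . \tag{20}$$

By (15) and (16), as long as the arc lasts and $h\le h_0$,

$$y(t_a+h)\le\Phi\,y(t_a)+2v\delta h-\tfrac12c_0h^q,\qquad \Phi\in[\tfrac12,2]. \tag{21}$$

At $h=h_0$, the right side is at most $\gamma/2+\gamma/8-2\gamma<-\gamma$. Since $y\ge-\gamma$, every arc has length at most $h_0$. Hence $y\le5\gamma/8$ on arcs, while $y\le\beta$ elsewhere.

We have shown that $|y|\le\gamma$ and $d\ge r_d$ on $[t_2,t^\dagger)$, so $t^\dagger=\infty$. The bound on $\dot\psi$ in (18) follows from Lemma 2(i).

**Step 4: the error decreases to a small level.** The first arc starts at $t_2$ and ends at some $t_3\le t_2+h_0$. Every later arc starts with $\sigma=\beta$. Put $e_\beta=2\beta^2/\mu$ and $e_\gamma=\gamma^2/(2\mu)$. Then $\chi(e_\beta)=2\beta$ and $\chi(e_\gamma)=\gamma$.

No later arc starts with $e_\beta<e(t_a)<e_\gamma$. Indeed, at such a point $y/\chi(e)=\beta/\chi(e)-1<-1/2$, and this strict inequality persists for a short time. Also $\dot y\le\mu/2$ on the arc, by (20). So $\dot\sigma=\dot y+\mu y/\chi(e)<0$ just after $t_a$, which contradicts $\sigma>\beta$.

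Thus each later arc is either *inner*, with $e(t_a)\le e_\beta$, or *outer*, with $e(t_a)\ge e_\gamma$. On an outer arc, $y(t_a)=\beta-\gamma\le-3\gamma/4$, and (21) gives $y\le-\gamma/4$. Off the arcs, $y\le\beta-\chi(e)$, which is at most $-\chi(e)/2$ if $e>e_\beta$. Therefore

$$y\le-\chi(e)/4\quad\text{whenever } t\ge t_3,\ e>e_\beta,\ \text{and } t \text{ lies in no inner arc}. \tag{22}$$

Let $t_4\ge t_3$ be the first time at which $e\le e_\beta$. No inner arc starts before $t_4$. Integrating (22) gives

$$t_4-t_3\le\int_0^{e(t_3)}\frac{4\,dx}{\chi(x)}\le\frac{4e(t_3)}{\gamma}+\frac{4\gamma}{\mu}.$$

Since $e(t_3)\le d(0)+2vt_3$, we obtain $t_4\le C(1+d(0))$.

**Step 5: the ultimate bound.** Write $x_+=\max\{x,0\}$. By (21), on every inner arc

$$e\le\epsilon:=e_\beta+\int_0^{h_0}\big(2\beta+2v\delta h-\tfrac12c_0h^q\big)_+\,dh .$$

Whenever $e>\epsilon$ after $t_3$, (22) therefore applies and gives $\dot e<0$. Hence $e\le\epsilon$ for all $t\ge t_4$. Finally,

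$$\epsilon\le e_\beta+\int_0^\infty\big(2\beta-\tfrac14c_0h^q\big)_+dh+\int_0^\infty\big(2v\delta h-\tfrac14c_0h^q\big)_+dh\le C\big(\beta^{1+1/q}+\delta^m\big).\qquad∎$$

For $\bar\omega\ge\omega^*$, the continuous law thus has error $O(\beta^{4/3})$, and $O(\beta^{3/2})$ in the oblique case. For small $\delta>0$, the choice $\beta=\delta^{q/(q-1)}$ gives error $O(\delta^m)$ with a continuous law.

### C. The leading constant in the oblique case

The error in (18) is one-sided, so it can be halved by aiming slightly inside the circle.

**Proposition 2.** In the oblique case, fix $\gamma$ as in (17) and let $\beta=0$. In both phases of the controller, replace $e$ by $\tilde e=d-r_d+K\delta^3$. Then, as $\delta\downarrow0$,

$$|d(t)-r_d|\le(K+o(1))\delta^3\qquad\text{for all } t\ge C(1+d(0)),$$

uniformly over initial states, admissible targets and solutions.

*Proof.* Repeat the proof of Proposition 1 with $\tilde e$ in place of $e$, leaving $D$ unchanged. The inequality $d\ge r_d$ becomes $d\ge r_d-K\delta^3$, which still implies $d>r_d/2$ for small $\delta$. Two estimates change:

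- In Step 2, the bound on $\dot\phi$ loses $O(\delta^3)$, so $\dot\phi\ge\omega_1/2$.
- The fourth term on the right of (14) is now at most $C\delta^3$. Since $s_0\ge k$, (20) holds with $\delta$ replaced by some $\delta'=\delta+O(\delta^3)$.

For small $\delta$, all five steps remain valid with $\delta'$. It remains to sharpen the bound on inner arcs, which now start with $\tilde e=y=0$.

By (21), $y(t_a+h)\le0$ for $h\ge4v\delta'/c_0$. So only times $h=O(\delta)$ matter, and for these $\Phi=1+O(\delta)$ in (16).

Fix $\eta\in(0,1)$. By (12) and Lemma 1, $P$ has a positive lower bound on the set where $s_0\ge s_*+\eta$. Hence, for small $\delta$,

$$s_0\delta'-D\le(s_*+\eta)\delta'-(1-\eta)D .$$

Now (16) and Lemma 3(b) give $y(t_a+h)\le b_1h-b_2h^2/2$, where

$$b_1=(1+O(\delta))(s_*+\eta)\delta,\qquad b_2=(1+O(\delta))(1-\eta)^2\kappa .$$

The positive part of this polynomial has integral $2b_1^3/(3b_2^2)$ over $h\ge0$. Since $\eta$ is arbitrary, the argument of Step 5 yields $0\le\tilde e\le(2K+o(1))\delta^3$ for $t\ge t_4$. Subtracting $K\delta^3$ proves the claim. ∎

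## V. Circumnavigation under the Range-only Controller

We use the following property of (9), from [10], [11]. For every $M>0$ there are gains $\lambda_1,\lambda_2$ such that, whenever $\dot\rho$ is $M$-Lipschitz, every Filippov solution satisfies $\alpha_1=\rho$ and $\alpha_2=\dot\rho$ after a finite time. This time has an upper bound that depends only on $M$, the gains, and a bound on the initial estimation error.

**Proposition 3.** There are $\lambda_1,\lambda_2$ and $T_f$, depending only on $v,\bar v_o,\bar a_o,r_d$, such that Propositions 1 and 2 hold for the range-only controller.

*Proof.* With $\mathbf x=\mathbf p-\mathbf p_o$, we have $\rho^2=\|\mathbf x\|^2+r_d^2$. Therefore $|\dot\rho|\le\|\dot{\mathbf x}\|\le v+\bar v_o$ and

$$|\ddot\rho|=\frac{\big|\,\|\dot{\mathbf x}\|^2-\dot\rho^2+\mathbf x\cdot\ddot{\mathbf x}\,\big|}{\rho}\le M:=\frac{(v+\bar v_o)^2}{r_d}+v\omega^*+\bar a_o .$$

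This holds for every input with $|\omega|\le\omega^*$ and at every range, including $d=0$. The initial estimation error is at most $v+\bar v_o$. So we can choose the gains and $T_f$ such that $\alpha_2=\dot\rho$ for all $t\ge T_f$.

Since $\rho\dot\rho=dy$, we then have $\hat y=y$ whenever $t\ge T_f$ and $d\ge r_d/2$. The switching test and (8) were used only under these two conditions, so both proofs apply unchanged. Closed-loop Filippov solutions exist for all time because the right-hand side is measurable and has at most linear growth [12]. ∎

## VI. Lower Bounds for Causal Controllers

The target can force an error by cruising at full speed and then briefly accelerating away from the vehicle at a suitable moment.

**Proposition 4.** Let $\bar\omega=\omega^*-\delta$. In the tangential case, put $\epsilon=c_1\delta^2$ with a sufficiently small constant $c_1>0$. In the oblique case, put $\epsilon=K_1\delta^3$ with any fixed $K_1\in(0,K)$. For all sufficiently small $\delta>0$, every causal controller has, from every initial state, a solution with $\limsup_{t\to\infty}|e(t)|\ge\epsilon$.

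*Proof.* It suffices to show that any solution stopped at a time $T$ can be continued so that $|e|\ge\epsilon$ at some time after $T+1$. Repeating this construction and using Definition 1 then gives the required solution. Suppose that no such continuation exists.

**Step 1: cruising.** Let the target reach the speed $\bar v_o$ and keep a constant velocity from some time $T'>T+1$ on. By assumption, $|e|<\epsilon\le r_d/2$ after $T'$, so $|\dot y|\le C$ by (10). Taylor's formula gives $|y|\le2\epsilon/h+Ch/2$ for every $h>0$. Hence $|y|\le C\sqrt\epsilon\le\gamma_0/2$ for small $\delta$.

By Lemma 2(i), $s$ has a constant sign. After reflecting the coordinates if necessary, assume $s>0$. Then $c\le\dot\psi\le C$. So $(v_1,v_2)$ runs repeatedly around the circle of radius $\bar v_o$, at an angular speed between $c$ and $C$. By the mean value theorem, every time window of length $\ell$ after $T'$ contains a time $t_*$ with

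$$|y(t_*)|\le2\epsilon/\ell . \tag{23}$$

**Step 2: the maneuver.** Stop the solution at such a time $t_*$, with $v_1(t_*)>0$. Apply the constant acceleration $\mathbf a_o=-\bar a_o\mathbf n(t_*)$ for a time $\tau\le2v_1(t_*)/\bar a_o$, and let the target coast afterwards. At time $t_*+h$ with $0\le h\le\tau$,

$$\zeta:=\bar v_o^2-\|\mathbf v_o\|^2=2\bar a_ov_1(t_*)h-\bar a_o^2h^2\ge0, \tag{24}$$

so this motion is admissible. By assumption, $|e|<\epsilon$ continues to hold.

We will take $\tau\to0$ as $\delta\to0$. Then $[t_*,t_*+\tau]$ is regular, and both $\mathbf n$ and $(v_1,v_2)$ change by $O(h)$. In particular, $j=\bar a_o(1-\mathbf n\cdot\mathbf n(t_*))=O(h^2)$. Since $\omega\le\bar\omega=\Omega$, (14) gives

$$\dot y\ge s_0\delta-D-C\epsilon-L|y| . \tag{25}$$

We show that $e$ increases by more than $2\epsilon$ during the maneuver, which is a contradiction.

**Step 3: the tangential case.** For small $\tau$, the cruising target has $v_2<0$ and $\bar a_o\tau\le v_1\le2\bar a_o\tau$ during a window of length at least $c\tau$. Choose $t_*$ in this window with $|y(t_*)|\le C\epsilon/\tau$.

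During the maneuver, $v_1=O(\tau)$ and $\zeta=O(\tau^2)$, so $v_2=-\bar v_o+O(\tau^2)$. By (11), $P$ is a smooth function of $(v_1^2,v_2)$, and it vanishes at $(0,-\bar v_o)$. Thus $D\le C_1\tau^2$ for a constant $C_1$.

Take $\tau^2=k\delta/(4C_1)$. For small $\delta$, (25) gives $\dot y\ge k\delta/2-L|y|$. The reversed form of (16) then gives $y(t_*+h)\ge k\delta h/4-C\epsilon/\tau$. Therefore

$$e(t_*+\tau)-e(t_*)\ge\frac{k^2\delta^2}{32C_1}-C\epsilon .$$

The constants $C$ and $C_1$ do not depend on $c_1\le1$. So the right side exceeds $2\epsilon$ if $c_1$ is small enough.

**Step 4: the oblique case.** Take a window of length $\delta^{3/4}$ that begins when $(v_1,v_2)=(u_*,-w_*)$. By (23), it contains a time $t_*$ with $|y(t_*)|=O(\delta^{9/4})$. Put $\tau=2s_*\delta/\kappa$. Throughout the maneuver,

$$(v_1,v_2)=(u_*,-w_*)+O(\delta^{3/4}).$$

The function $F$ is smooth near its maximizer $u_*$, so the first term of (12) is $O(\delta^{3/2})$. Since $\zeta=(w+v_2)(w-v_2)$, it follows from (24) and (5) that the second term equals

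$$\zeta\,\frac{2s_0+w-v_2}{r_d(w-v_2)}=\kappa h+o(\delta).$$

Hence (25) becomes $\dot y\ge s_*\delta-\kappa h-o(\delta)-L|y|$, uniformly for $0\le h\le\tau$. As $\Phi=1+O(\delta)$ on this interval, the reversed form of (16) gives

$$y(t_*+h)\ge s_*\delta h-\kappa h^2/2-o(\delta^2).$$

Integrating over $[0,\tau]$ yields

$$e(t_*+\tau)-e(t_*)\ge\frac{2s_*^3\delta^3}{3\kappa^2}-o(\delta^3)=2K\delta^3-o(\delta^3)>2\epsilon .\qquad∎$$

*Proof of Theorem 1.* Fix $\gamma$ as in (17) and take $\beta=0$. Propositions 1–3 give the first statement of (a) and the upper bounds in (b) and (c). Proposition 4 gives the lower bounds. A controller that respects one limit also respects every larger limit, so $\epsilon^*$ is nonincreasing in $\bar\omega$. Its positivity just below $\omega^*$ therefore extends to all $\bar\omega<\omega^*$. ∎

## VII. Numerical Example

We evaluate the formulas for $v=5$ m/s, $\bar v_o=4$ m/s and $r_d=100$ m, so that $k=3$ m/s. No simulation is involved. This speed ratio is excluded by the gain conditions of [1].

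| $\bar a_o$ (m/s²) | Case | $\omega_0$ (rad/s) | $\omega^*$ (rad/s) | Optimal error as $\delta\downarrow0$ |
|---|---|---|---|---|
| 0.5 | tangential | 0.262 | 0.262 | of order $\delta^2$ |
| 2 | oblique | 0.562 | $\approx0.700$ | $(K+o(1))\delta^3$, $K\approx3.27$ m·s³ |

Lemma 1 of [1] states that the circle can be maintained if and only if $\bar\omega\ge\omega_0$. The second row shows that this condition is not sufficient in general, as also follows from [8, Proposition 5.1]. It is the correct condition exactly in the tangential case.

## VIII. Conclusion

For a slower target with known positive speed and acceleration bounds, noise-free ranges allow exact finite-time circumnavigation from every initial state if and only if $\bar\omega\ge\omega^*$. Just below this value, the optimal error is quadratic or cubic in the deficit. Full state information improves neither the order nor, in the cubic case, the leading constant.

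We have not determined the leading constant in the quadratic case, or the optimal error for a large deficit. The bound on $\gamma$ in (17) is conservative, and Phase I does not guarantee a minimum distance from the target.

## Appendix

### A. Proof of Lemma 1

Let $z=s_0(u)+w(u)$. As $|u|$ increases from $0$ to $\bar v_o$, $z$ decreases strictly from $v+\bar v_o$ to $k$. Since $s_0^2-w^2=k^2$, we have $s_0=(z^2+k^2)/(2z)$, and so

$$F(u)=f(z):=\frac{2z(z^2+A)}{r_d(z^2+k^2)}.$$

The derivative $f'(z)$ has the sign of $Q(z^2)$, where

$$Q(Z)=Z^2-(A-3k^2)Z+Ak^2 .$$

The discriminant of $Q$ is $(A-k^2)(A-9k^2)$.

If $A\le3k^2$, all coefficients of $Q$ are nonnegative. If $3k^2\le A\le9k^2$, the discriminant is nonpositive. In both situations $f$ is increasing, and $\omega^*=f(v+\bar v_o)=\omega_0$.

If $A>9k^2$, then $Q$ has two distinct real roots. Both exceed $k^2$, because $Q(k^2)=4k^4>0$ and the vertex lies to the right of $k^2$. The smaller root is $z_*^2$. Thus $f$ increases on $[k,z_*]$, then decreases, and then increases again. The only possible maximizers on $[k,v+\bar v_o]$ are $v+\bar v_o$ and, if it lies in this interval, $z_*$. Since $f(z_*)=(z_*^2+A)/(r_ds_*)$, the claims follow. ∎

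### B. Proof of Lemma 2

By (10), $s^2=v^2-(y+v_1)^2$. Hence

$$s^2-v_2^2\ge v^2-(\gamma_0+\bar v_o)^2=\gamma_0(2v-\gamma_0).$$

Dividing by $|s|+|v_2|\le2v$ gives $|s|-|v_2|\ge\gamma_0/2$. With $\dot\psi=(s-v_2)/d$, this proves (i). We also have

$$\big||s|-s_0\big|=\frac{|y|\,|y+2v_1|}{|s|+s_0}\le\frac{2v}{k}|y| . \tag{26}$$

For (ii), the inequality $F(\bar v_o)\le\omega^*$ gives $k\omega^*-\bar a_o\ge k^2/r_d=4\mu$. By (10) and (26),

$$\dot y\ge|s|\Omega-\bar a_o\ge k\omega^*-L|y|-v\delta-\bar a_o ,$$

and (13) follows.

For (iii), put $g(x)=(x-v_2)^2/r_d-x\Omega$. Then (10) reads

$$\dot y=g(s)-a_1+s(\Omega-\omega)-\frac{(s-v_2)^2}{r_d\,d}(d-r_d).$$

By (11), $g(s_0)-a_1=s_0\delta-D$. Moreover, $|g'|\le4v/r_d+\omega^*$ on $[0,v]$. So $R=g(s)-g(s_0)$ satisfies $|R|\le L|y|$ by (26). ∎

### C. Proof of Lemma 3

Shift time so that $J=[0,h]$, and let $\zeta=\bar v_o^2-\|\mathbf v_o\|^2\ge0$.

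By (12), $P\ge2k(w+v_2)/r_d$. Also $\zeta=(w+v_2)(w-v_2)\le2\bar v_o(w+v_2)$ and $v_2\le w+v_2$. Since $0<\dot\psi\le4v/r_d$ and $\dot v_1=-\bar a_o+j+v_2\dot\psi$, we obtain

$$0\le\zeta\le CD,\qquad \dot v_1\le-\bar a_o+CD . \tag{27}$$

Next, $\|\mathbf a_o+\bar a_o\mathbf n\|^2\le2\bar a_o^2+2\bar a_oa_1=2\bar a_oj$ and $\dot\zeta=-2\mathbf v_o\cdot\mathbf a_o$. Therefore

$$|\dot\zeta-2\bar a_ov_1|\le2\bar v_o\sqrt{2\bar a_oj}. \tag{28}$$

**Part (a).** Let $I=\int_0^hD\,dt$ and $\varphi(t)=t^2(h-t)^2$. Both $\varphi$ and $\dot\varphi$ vanish at the endpoints, and

$$\int_0^h\varphi\,dt=\frac{h^5}{30},\qquad 0\le\varphi\le h^4,\qquad|\dot\varphi|\le h^3,\qquad|\ddot\varphi|\le2h^2 .$$

Multiply the second inequality of (27) by $\varphi$ and integrate by parts:

$$\frac{\bar a_oh^5}{30}\le\int_0^h\dot\varphi\,v_1\,dt+Ch^4I .$$

By (28), $j\le D$, the Cauchy–Schwarz inequality, a second integration by parts and (27),

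$$2\bar a_o\int_0^h\dot\varphi\,v_1\,dt\le-\int_0^h\ddot\varphi\,\zeta\,dt+Ch^{7/2}I^{1/2}\le Ch^2I+Ch^{7/2}I^{1/2}.$$

For $h\le1$, the ratio $X=I/h^3$ thus satisfies $\bar a_o/30\le C(X+X^{1/2})$. Hence $X\ge c>0$.

**Part (b).** By (12) and Lemma 1, the only zeros of $P$ on the disk $v_1^2+v_2^2\le\bar v_o^2$ are $(\pm u_*,-w_*)$. Near them, the second term of (12) is $\zeta$ times a continuous factor. At the zeros, this factor equals $z_*/(r_dw_*)=\kappa/(2\bar a_ou_*)$.

Put $\nu=\eta/3$. Choose $\varrho>0$ so small that, within distance $2\varrho$ of $(\pm u_*,-w_*)$,

$$\pm v_1\ge(1-\nu)u_*,\qquad P\ge(1-\nu)\frac{\kappa\,\zeta}{2\bar a_ou_*}. \tag{29}$$

On a regular interval, the point $(v_1,v_2)$ moves at a speed of at most $\bar a_o+4v\bar v_o/r_d$. For small $h$, one of two alternatives therefore holds.

In the first, the point stays at distance at least $\varrho$ from both zeros. Then $D$ has a positive lower bound that depends only on $\eta$ and the data. So $\int_JD\,dt\ge\kappa h^2/2$ for small $h$.

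In the second, it stays within $2\varrho$ of one zero. Then (28), (29) and Young's inequality give

$$\pm\dot\zeta\ge2\bar a_ou_*(1-2\nu)-C_\eta j .$$

Let $I_j=\int_Jj\,dt$. Integrate from the left endpoint for the plus sign and from the right endpoint for the minus sign. Since $\zeta\ge0$ at that endpoint,

$$\int_J\zeta\,dt\ge\bar a_ou_*(1-2\nu)h^2-C_\eta hI_j .$$

Together with (29), this yields

$$\int_JD\,dt=\int_JP\,dt+I_j\ge(1-\nu)(1-2\nu)\frac{\kappa h^2}{2}+(1-C'_\eta h)I_j .$$

For $h\le1/C'_\eta$, the right side is at least $(1-\eta)\kappa h^2/2$. ∎
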